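# Strong Convergence in Fictitious Play Without Tags

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the strongly convergent variant of fictitious play (FP) of Swenson, Kar and Xavier, a player best responds with a vanishing probability $\rho_t$ and otherwise samples her empirical distribution. She must tag her deliberate best responses, because only these are counted. We determine what happens when there are no tags and every action is counted. In every finite game, if $\rho_t\le\kappa/\log t$ for a suitable $\kappa>0$, play almost surely follows a single Lebesgue-typical solution of the discontinuous best-response dynamics. It follows that the original schedules $t^{-r}$ almost surely miss equilibrium in every nontrivial game. In contrast, one game-independent schedule converges strongly in exactly those games where almost every best-response path converges. The order $1/\log t$ in the tracking theorem is shown to be optimal.**

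***Index Terms*—Games, Learning, Fictitious Play, Best-Response Dynamics, Pólya Urns, Shadowing**

## I. Introduction

In fictitious play (FP), empirical frequencies may approach a mixed equilibrium although the strategy used in each round is pure. Swenson, Kar and Xavier [1] call this *weak* convergence. They obtain *strong* convergence, that is, convergence of the strategies themselves, by letting each player best respond with probability $t^{-r}$ and otherwise sample her own empirical distribution.

Their empirical distribution counts only the rounds in which the player deliberately best responded. This is decided by a private coin, so opponents need a tag on each action, or some other side channel [2, footnote 8]. We ask what the algorithm learns if it uses the ordinary histogram of observed actions instead.

Without tags, each player is a Pólya urn that occasionally receives a best response. Our main result is that, in every finite game, the urns select a random initial point with a density, and play then follows the best-response path from that point forever. The hypothesis is that the best-response probability $\rho_t$ is at most $\kappa/\log t$.

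This gives a necessary and sufficient condition for strong convergence. With $\rho_t=t^{-r}$ the path is followed for only a finite time, and play stops away from equilibrium. With $\rho_t=1/(\log t\log\log t)$, play converges strongly if and only if almost every best-response path converges. No robustness or genericity assumption is needed. The corresponding statement for the tagged algorithm is false.

The scale $1/\log t$ is intrinsic. The histogram at round $t$ stores $O(\log t)$ bits, whereas a best-response path can generate order $e^u$ bits by time $u$ and later replay them. From this we construct a game in which the tracking theorem fails whenever $\rho_t\to0$ and $\liminf\rho_t\log t>1$.

Earlier analyses [1]–[3] rest on the robustness of FP to vanishing perturbations [4]. For discontinuous drifts, stochastic approximation shows that limit sets are internally chain transitive [5] and that attainable attractors are reached with positive probability [6]. These results do not allow a null set of bad paths to be discarded. Shadowing by a single orbit is classical for smooth drifts [7], [8], and we borrow the idea of pulling the process back along the flow. There, errors grow at most exponentially. Here, solutions of the best-response inclusion need not be unique, and errors can grow doubly exponentially. Control of volume under best-response dynamics was used in [9] to prove generic uniqueness and convergence in potential games. We need a quantitative version valid in all games.

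Section II fixes notation and proves a local stability lemma. Section III presents the main result, its consequences and its sharpness. Section IV concludes, and the Appendix contains three supporting estimates.

## II. Preliminaries

### A. Setup and Notation

A game $\Gamma$ has players $1,\dots,n$. Player $i$ has a set $A_i$ of $m_i\ge2$ actions, identified with the vertices of her simplex $\Delta_i$. Put $A=\prod_iA_i$, $\Delta=\prod_i\Delta_i$ and $D=\sum_i(m_i-1)$. Dropping one coordinate per player identifies the affine hull of $\Delta$ with $\mathbb R^D$. Lebesgue measure is written $|E|$, and $NE$ is the set of Nash equilibria.

The utility $U_i$ extends to a polynomial on $\mathbb R^D$ that is affine in each $x_j$. Ties are broken by a fixed ordering of $A_i$: we let $b_i(x)$ be the first maximizer of $U_i(\cdot,x_{-i})$, and $b=(b_1,\dots,b_n)$. Note that $b_i$ does not depend on $x_i$.

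As in [2], $g_i(t)$ is the conditional law of the action $a_i(t)$ given the past. A process *converges strongly* if $d(g(t),NE)\to0$ almost surely (a.s.). Constants $C$ depend only on $\Gamma$ and may change from line to line.

### B. Best-Response Dynamics

A *solution* is an absolutely continuous curve satisfying, for almost every $u$,
$$\dot x(u)=b(x(u))-x(u).\tag{1}$$
The following facts are known.

**Theorem 1.** *Solutions in $\Delta$ converge to $NE$ in two-player zero-sum games and weighted potential games [10], and in generic $2\times m$ games [11]. In a weighted potential game that is regular in Harsanyi's sense, and hence in almost every potential game, solutions from almost every initial point converge to a pure equilibrium [9].*

Consider the nonzero payoff differences $U_i(a,\cdot)-U_i(a',\cdot)$. Let $F_1,F_2,\dots$ be their distinct irreducible real factors, up to scalars, and let $F$ be the product of these factors. Define
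$$\psi(x)=|F(x)|+|\nabla F(x)\cdot(b(x)-x)|.$$
A solution is *regular* if $\psi>0$ along it. We write $\Phi_u(x)$ for the position at time $u$ of the regular solution from $x$, when it exists. An *$\varepsilon$-path* on an interval $J$ is a measurable map $y:J\to\Delta$ such that
$$\Big\|y(u')-y(u)-\int_u^{u'}(b(y)-y)\Big\|\le\varepsilon\qquad(u,u'\in J).$$

**Lemma 1.** *There is $c\in(0,1)$, depending only on $\Gamma$, with the following property. Let $x_0\in\Delta$ and $0<\delta\le\min\{1,\psi(x_0)\}$. Let $B$ be the open ball of radius $c\delta$ about $x_0$, let $J$ be an interval of length at most $c\delta$, and let $u_0\in J$.*

*(a) We have $\psi\ge\delta/2$ on $B$. Each value $x(u_0)\in B$ determines exactly one solution on $J$. It is regular, and $F$ vanishes at most once along it. At such a zero, $\psi(x)=|\nabla F(x)\cdot(a-x)|$ for every value $a$ taken by $b$ along the solution.*

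*(b) For $|u|\le c\delta$, the map $\Phi_u$ is injective on $B$ and multiplies measure by $e^{-Du}$.*

*(c) If $x$ is as in (a) and $y$ is an $\varepsilon$-path on $J$ with $y(u_0)\in B$ and $\varepsilon\le c\delta$, then*
$$\sup_J\|x-y\|\le \frac C\delta\big(\|x(u_0)-y(u_0)\|+\varepsilon\big).$$

*Proof:* Let $B'$ be the ball of radius $r\delta$ about $x_0$, where $r$ is a small constant. Choose $c$ so much smaller than $r$ that all the curves in the statement stay in $B'$. If $F$ has no zero in $B'$, then $b$ is constant there and the claims are immediate.

Otherwise some $F_k$ vanishes in $B'$, so $|F_k|\le Cr\delta$ on $B'$. Write $F=F_kH$ and
$$\Theta(x)=H(x)\,\nabla F_k(x)\cdot(b(x_0)-x).$$
Then $|\Theta(x_0)|\ge\delta-Cr\delta$, so $|\Theta|\ge3\delta/4$ on $B'$ if $r$ is small. In particular $H\neq0$ on $B'$. Hence $b$ is determined on $B'$ by the sign of $F_k$.

Let $I$ be the set of players whose coordinates occur in $F_k$. If $i\in I$, then $F_k$ divides no nonzero payoff difference of player $i$, since these do not involve $x_i$. Thus $b_I$ is constant on $B'$. It follows that on $B'$ we have $\psi\ge|\Theta|-Cr\delta\ge\delta/2$, and
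$$|\nabla F_k(x)\cdot(b(x)-x)|=|\Theta(x)/H(x)|\ge\delta/C,\tag{2}$$
where the expression inside the bars has constant sign.

On $B'$, equation (1) is triangular: $x_I$ solves a linear equation, and $x_{-I}$ is then found by integration. This gives existence and uniqueness in both time directions. The rest of (a) follows from (2) and from $\nabla F=H\nabla F_k$ at zeros of $F$. Moreover,
$$\Phi_u(x)=\big(e^{-u}x_I+\text{const},\ e^{-u}x_{-I}+\varphi_u(x_I)\big)$$
for a measurable $\varphi_u$, and Fubini's theorem gives (b).

For (c), put $\gamma=\|x(u_0)-y(u_0)\|+\varepsilon$. Gronwall's inequality gives $\|x_I-y_I\|\le C\gamma$. So $b(x)\ne b(y)$ only when $|F_k(x)|\le C\gamma$. By (2), these times have measure at most $C\gamma/\delta$. A second application of Gronwall's inequality proves (c). ∎

Let $O_u$ be the set of interior points of $\Delta$ with a regular solution on $[0,u]$. Covering such a solution by finitely many balls from Lemma 1 shows that $O_u$ is open, that $\Phi_u$ is continuous and injective on it, and that
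$$|\Phi_u(E)|=e^{-Du}|E|\qquad\text{for Borel }E\subset O_u.\tag{3}$$
Lemma 2 shows that $\Delta^*=\bigcap_{u>0}O_u$ has full measure in $\Delta$.

## III. Strong Convergence Without Tags

Let $Z(t)=\sum_{s\le t}a(s)$ count all actions played, and let $q(t)=Z(t)/t$. We fix an initial history of length $t_0$ in which every action occurs at least once. For $t\ge t_0$, the players independently draw
$$a_i(t+1)\sim g_i(t+1)=\rho_t\,b_i(q(t))+(1-\rho_t)\,q_i(t),\tag{4}$$
where $\rho_t\in(0,1)$ is deterministic. Put $\tau_t=\sum_{s=t_0}^{t-1}\rho_s/(s+1)$. Then
$$q(t+1)-q(t)=(\tau_{t+1}-\tau_t)\big(b(q(t))-q(t)\big)+\frac{a(t+1)-g(t+1)}{t+1}.\tag{5}$$
We say that $q$ *tracks* a point $x\in\Delta^*$ if, for some round $T$,
$$\|q(t)-\Phi_{\tau_t-\tau_T}(x)\|=O(t^{-\gamma})\quad\text{for every }\gamma<\tfrac12 .$$
The event that $q$ tracks some point of a given Borel set is analytic, and so is measurable in the completed probability space.

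### A. Main Result

**Theorem 2.** *For every finite game there is $\kappa>0$ with the following property. Suppose that $\rho_t\le\kappa/\log t$ for all large $t$, and let $E\subset\Delta$ be a Borel set.*

*(i) If $E$ has full measure, then a.s. $q$ tracks a point of $E$.*

*(ii) If $E$ has positive measure, then with positive probability $q$ tracks a point of $E$.*

*Proof:* Put $\eta_t=(\log t)^{-1/(2n)}$. Let $\Omega_T$ be the event that every action has frequency at least $\eta_t$ at every round $t\ge T$. Let $\hat q(t)=q(t)+\vartheta_t/t$, where the $\vartheta_t$ are uniform on $[0,1)^D$ and independent of play.

Besides the law $\mathbb P$ of the process, we use the law $\mathbb P_T$ of the process started at round $T$ from a uniformly chosen count vector $Z(T)\ge Z(t_0)$. Let $\mathbb Q$ be either law, and set $M=T^D\sum_z\mathbb Q(Z(T)=z)^2$. By Lemma 3, for large $T$, all $t\ge T$ and all Borel $G$,
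$$\mathbb Q(\Omega_T,\ \hat q(t)\in G)^2\le(1+CT^{-1/2})\,M\,e^{D(\tau_t-\tau_T)}|G|.\tag{6}$$

Take $\kappa$ small enough for Lemmas 3 and 4, with $\kappa\le c/6$ and $D\kappa<\nu/2$. Here $c$ and $\nu$ come from Lemmas 1 and 2. Define
$$t_k=2^{k^2},\qquad\sigma_k=\tau_{t_k},\qquad J_k=[\sigma_k,\sigma_{k+1}],\qquad\varepsilon_k=k\,t_k^{-1/2}.$$
For large $k$, the length of $J_k$ is at most $3\kappa/k\le c/(k+1)$. Also $e^{\sigma_k}=O(k^{2\kappa})$. Let $y(u)=q(t)$ for $\tau_t\le u<\tau_{t+1}$.

*Step 1: a good event.* Let $K$ be a large power of two with $t_K\ge T$. Let $\Omega_{T,K}$ be the part of $\Omega_T$ on which both of the following hold:

- For every $k\ge K$, $y$ is an $\varepsilon_k$-path on $J_k$.
- For every power of two $k\ge K$, the point $\hat q(t_k)$ avoids the exceptional set of Lemma 2 with $\delta=2/k$.

By (5) and Kolmogorov's maximal inequality, the first condition fails at a given $k$ with probability $O(k^{-2})$. By (6), the second fails on $\Omega_T$ at a given $k$ with probability $O(M^{1/2}k^{D\kappa-\nu/2})$. Hence
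$$\mathbb Q(\Omega_T\setminus\Omega_{T,K})=O\big(K^{-1}+M^{1/2}K^{D\kappa-\nu/2}\big).\tag{7}$$
Steps 2 and 3 are deterministic arguments on $\Omega_{T,K}$.

*Step 2: $\psi(q(t_j))\ge1/j$ for all $j\ge K$.* Fix a power of two $k\ge K$, and let $x$ be the solution with $x(\sigma_k)=\hat q(t_k)$. Since $\sigma_{2k}-\sigma_k<1$, we have $\psi(x)\ge2/k$ on $[\sigma_k,\sigma_{2k}]$.

Put $d_j=\|x(\sigma_j)-q(t_j)\|$, so that $d_k\le\varepsilon_k$. As long as $d_j<2c/k$, Lemma 1(c) gives $d_{j+1}\le Ck(d_j+\varepsilon_k)$. By induction,
$$d_j\le(2Ck)^k\varepsilon_k=2^{-k^2/2+o(k^2)}<2c/k\qquad(k\le j\le2k).$$
Lemma 1(a) now gives $\psi(q(t_j))\ge1/k\ge1/j$.

*Step 3: construction of the tracked point.* For $l>K$, let $x^l$ be the solution with $x^l(\sigma_l)=\hat q(t_l)$. We extend it backward.

Suppose that $\|x^l(\sigma_{j+1})-q(t_{j+1})\|\le\varepsilon_j$, as is true for $j=l-1$. By Step 2, Lemma 1 applies with center $q(t_{j+1})$ and $\delta=1/(j+1)$. It extends $x^l$ regularly over $J_j$, with
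$$\sup_{J_j}\|x^l-y\|\le Cj\varepsilon_j\le\varepsilon_{j-1}.\tag{8}$$
So (8) holds for $K\le j<l$. On $\Omega_T$ it also keeps $x^l$ in the interior of $\Delta$.

If $l'>l$, then $x^{l'}$ and $x^l$ are within $2\varepsilon_{l-1}$ at time $\sigma_l$. Applying Lemma 1(c) with $\varepsilon=0$ on each earlier block gives
$$\sup_{[\sigma_K,\sigma_l]}\|x^{l'}-x^l\|\le2\,C^l\,l!\,\varepsilon_{l-1}\longrightarrow0.$$
Thus $x^l$ converges uniformly on each block. By Lemma 1(a) and (c), the limit is a regular solution. It satisfies (8) for every $j\ge K$.

Call its initial value $\xi=\lim_lx^l(\sigma_K)$. Since $\varepsilon_{j-1}=O(t_{j+1}^{-\gamma})$ for each $\gamma<1/2$, the process tracks $\xi$ provided that $\xi\in\Delta^*$.

*Step 4: the law of $\xi$.* Let $G$ be open and $u=\sigma_l-\sigma_K$. If $x^l(\sigma_K)\in G$, then $\hat q(t_l)\in\Phi_u(G\cap O_u)$. By (3), this set has measure at most $e^{-Du}|G|$, which cancels the growth in (6). Fatou's lemma yields
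$$\mathbb Q(\Omega_{T,K},\ \xi\in G)^2\le(1+CT^{-1/2})\,M\,e^{D(\sigma_K-\tau_T)}|G|.\tag{9}$$
By outer regularity, (9) holds for all Borel $G$.

*Step 5: conclusion.* Put $G=\Delta\setminus(E\cap\Delta^*)$. In case (i), $G$ is null. By (9) with $\mathbb Q=\mathbb P$, the process tracks a point of $E$ a.s. on $\Omega_{T,K}$. Let $K\to\infty$ and then $T\to\infty$. By (7) and Lemma 4, the probability of $\Omega_{T,K}$ tends to one.

In case (ii), take $T=t_K$ and $\mathbb Q=\mathbb P_T$. There are $(1+o(1))T^D|\Delta|$ possible initial states, so $M\to1/|\Delta|$. By (7), (9) and Lemma 4,
$$\mathbb P_T(q\text{ tracks a point of }E)\ge1-\sqrt{|G|/|\Delta|}-o(1).$$
This is positive for large $K$. Each of these initial states has positive probability under $\mathbb P$, so (ii) follows from the Markov property. ∎

### B. Consequences

**Corollary 1.** *Let the schedule be as in Theorem 2.*

*(a) If $\sum_t\rho_t/t=\infty$, then (4) converges strongly if and only if $d(\Phi_u(x),NE)\to0$ for almost every $x\in\Delta$.*

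*(b) If $\sum_t\rho_t/t<\infty$, for instance if $\rho_t=t^{-r}$ with $r>0$, then $g(t)$ converges a.s. to a limit with an absolutely continuous law. This limit is a.s. not an equilibrium, unless all payoff differences vanish identically.*

*Proof:* We have $\|g(t+1)-q(t)\|\to0$ and $\tau_{t+1}-\tau_t\to0$, and solutions are Lipschitz. So the two directions of (a) follow from parts (i) and (ii) of Theorem 2.

In (b), $\tau_t$ has a finite limit $\tau_\infty$. Given a null set $\mathcal N$, equation (3) shows that almost every $x$ satisfies $\Phi_{\tau_\infty-\tau_T}(x)\notin\mathcal N$ for all $T$. By Theorem 2(i), the limit of $g$ exists and avoids $\mathcal N$ a.s. Finally, interior equilibria lie in the zero set of every payoff difference, so $NE$ is null if one of these is nonzero. ∎

The schedule $\rho_t=1/(\log t\log\log t)$, for large $t$, falls under part (a) in every game.

**Corollary 2.** *With this schedule, (4) converges strongly in all the games of Theorem 1. Moreover, $g(t)$ converges a.s. to a pure equilibrium in every regular weighted potential game, and in every two-player game with no cycle of strict unilateral improvements.*

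The first assertion can also be obtained from [4]. The last class includes all two-player ordinal potential games, and its proof uses the improvement principle as in [12].

*Proof:* In view of Theorems 1 and 2, only the last class needs an argument. With two players, each $F_k$ is an affine function of one player's strategy. At a zero of $F$ along a regular solution, exactly one $F_k$ vanishes, and it does so with nonzero derivative. Say it depends on $x_2$, so that $b_2$ does not change.

If $b_1$ changes from $a$ to $a'$, then $f=U_1(a',\cdot)-U_1(a,\cdot)$ is a nonzero multiple of $F_k$, and
$$0<\dot f=f(b_2)-f(x_2)=f(b_2).$$
Every switch is therefore a strict improvement. Hence $b$ is eventually constant off the zeros of $F$. The solution converges to this constant, which is an equilibrium by continuity. Now apply Theorem 2(i). ∎

The tagged algorithm does not satisfy the analogue of Corollary 1(a).

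**Proposition 1.** *There is a game in which every solution of (1) converges to a pure equilibrium, but the algorithm of [1], for a suitable first round and any $0<r<1/2$, a.s. fails to converge to $NE$.*

*Proof:* Four players have actions $0$ and $1$, and $x_i$ is the probability of action $1$. Let
$$U_1=-x_1,\quad U_2=-x_2,\quad U_3=x_3(x_1-x_2),\quad U_4=x_4(x_3-\tfrac12).$$
Along a solution, $x_1-x_2$ keeps its sign. So $b_3$ is constant and $b_4$ is eventually constant.

Let players 1 and 2 open the tagged algorithm with action $1$. Their tagged frequencies are then $1/\ell_1$ and $1/\ell_2$, where $\ell_i$ counts the tagged rounds of player $i$. Thus player 3 responds to the sign of $S=\ell_2-\ell_1$.

Measure time by $L=\sum_{s\le t}s^{-r}$. Then $\ell_i/L\to1$ a.s., and $S$ satisfies the functional central limit theorem. So, with probability bounded below as $L\to\infty$, we have $S<-\sqrt L$ on $[L,100L]$ and $S>\sqrt L$ on $[101L,300L]$. Changing finitely many coins changes $S$ by a bounded amount. By the zero–one law, this sign pattern a.s. occurs for arbitrarily large $L$.

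For such $L$, player 3's frequency is below $1/2$ on $[3L,100L]$. At time $300L$ her frequency is at least $199/300-o(1)$, while that of player 4 is at most $203/300+o(1)$. Every equilibrium with $x_3>1/2$ has $x_4=1$, so these points stay away from $NE$. ∎

### C. Sharpness of the Logarithmic Condition

For a smooth drift, an error grows by a factor of at most $e^{C\tau_t}$, which is $t^{o(1)}$ whenever $\rho_t\to0$. One might therefore expect Theorem 2 to hold for all vanishing schedules. It does not.

**Theorem 3.** *There is a game with 13 players and two actions each that has the following property. If $\rho_t\to0$ and $\liminf\rho_t\log t>1$, then there is a set of positive measure of which, a.s., $q$ tracks no point.*

The game combines Jordan's three-player cycle [13] with alternating tent-shaped shears, a familiar model of mixing [14]. The cycle runs the shears forward and backward for ever longer periods.

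*Proof: Step 1: the game.* Give each player the actions $\pm1$, and let $w_i$ be the mean of her strategy. Suppose $U_i=w_iP_i(w_{-i})$, where $P_i$ is a product of linear forms in disjoint sets of variables. With $s=e^u$ and $W_i=sw_i$, equation (1) becomes $dW_i/ds=\operatorname{sgn}P_i(W)$ wherever $P_i\neq0$.

Let $X_1,X_2,X_3,\alpha_0,\beta_0$ be the variables $W_i$ of five players. Let each of $\alpha_1,\beta_1,\alpha_2,\beta_2$ be the sum of the variables of two further players. We realize the system
$$X_1'=\operatorname{sgn}X_2,\qquad X_2'=\operatorname{sgn}X_3,\qquad X_3'=-\operatorname{sgn}X_1,$$
$$(\alpha_j,\beta_j)'=(\operatorname{sgn}X_2)\,v_j\,(\operatorname{sgn}\beta_j,\,-\operatorname{sgn}\alpha_j),\qquad j=0,1,2,\tag{10}$$
where $v_0=1$ and
$$v_1=(1+\operatorname{sgn}\beta_0)\operatorname{sgn}(\alpha_2-\alpha_0),\qquad v_2=(1-\operatorname{sgn}\beta_0)\operatorname{sgn}(\alpha_1-\alpha_0).$$
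To do so, expand $1\pm\operatorname{sgn}\beta_0$ and assign one term to each of the two players concerned. For example, the players forming $\alpha_1$ have $P_i=X_2(\alpha_2-\alpha_0)\beta_1$ and $P_i=X_2\beta_0(\alpha_2-\alpha_0)\beta_1$.

Write $Y=(\alpha_j,\beta_j)_{j=0}^2$. Along regular solutions the amplitudes $h_j=|\alpha_j|+|\beta_j|$ are constant. Let $\mathcal C$ be the open cone on which $h_1$ and $h_2$ both lie in $(h_0/2,h_0)$. Let $E$ be the set of points of $\Delta^*$ with $X_1,X_2,X_3>0$ and $Y\in\mathcal C$. It has positive measure.

Along a solution from $E$, exactly one $|X_i|$ decreases at a time. When one coordinate vanishes, let $p$ be the modulus that decreases next and $p'$ the remaining modulus. From one zero to the next, $(p,p')$ becomes $(p+p',p)$. The cycles therefore grow geometrically. So there is $c'>0$ such that, for large $s$, the values of $X_1$ during $[\sqrt s,s]$ cover $[0,c's]$.

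Let $\Psi_w$ be the flow of (10) on $\mathcal C$ without the factor $\operatorname{sgn}X_2$. It is given explicitly in Step 2. Since $X_1'=\operatorname{sgn}X_2$, each solution from $E$ satisfies
$$Y(s)=\Psi_{X_1(s)}(Y^*)\tag{11}$$
for a constant $Y^*\in\mathcal C$.

*Step 2: the flow $\Psi$ produces information.* Describe each pair $(\alpha_j,\beta_j)$ by a phase $\theta_j\in\mathbb R/4h_j\mathbb Z$, measured from $(h_j,0)$, so that $d\theta_j/dw=v_j$. Then $\alpha_j$ is a triangle wave in $\theta_j$ with slopes $\pm1$.

While $\beta_0>0$, the phase $\theta_2$ is frozen and $\alpha_0$ sweeps $[-h_0,h_0]$ at unit speed. So $\theta_1$ advances by
$$2\int_{-h_0}^{h_0}\operatorname{sgn}(\alpha_2-\alpha)\,d\alpha=4\alpha_2.$$
While $\beta_0<0$, the roles are exchanged. Thus $\Psi$ is a succession of shears. It preserves Lebesgue measure and is uniformly Lipschitz in $w$.

Let $w_1<w_2<\cdots$ be the positive zeros of $\beta_0$ along $\Psi_w(Y)$. Let $\phi_j$ be the phase frozen on $(w_j,w_{j+1})$, and let $\phi_0$ be the other phase at time $w_1$. Writing $\alpha(\cdot)$ for the relevant triangle wave,
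$$\phi_{j+1}=\phi_{j-1}+4\alpha(\phi_j).$$
Divide each circle into 12 equal arcs, starting at $0$. The *word* $\omega_k(Y)$ lists the arcs containing $\phi_0,\dots,\phi_k$.

Take two points with the same word and the same $h_0,h_1,h_2,\theta_0,\phi_0$. Let $d_j$ be the difference of their phases $\phi_j$ within the common arc. Then $d_{j+1}\equiv d_{j-1}\pm4d_j$ modulo the relevant circumference $4h$. The two sides differ by at most $10h/3$, so they are equal. Since $d_0=0$, induction gives $|d_{j+1}|\ge3|d_j|$. By Fubini's theorem, on each bounded part of $\mathcal C$,
$$\max_\omega|\{Y:\omega_k(Y)=\omega\}|=O(3^{-k}).\tag{12}$$

Each $\phi_j$ is uniformly distributed under Lebesgue measure, given the amplitudes and $\theta_0$. By the Borel–Cantelli lemma, almost every $Y$ has a constant $c_Y>0$ such that
$$\operatorname{dist}(\phi_j,\text{arc endpoints})\ge c_Y(j+1)^{-2}\quad\text{for all }j.\tag{13}$$

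*Step 3: both the past and the future determine the word.* Let $\hat X_1(t)$ and $\hat Y(t)$ be the variables computed from $q(t)$ with $s=e^{\tau_t}$. Since $\rho_t\to0$, we have $e^{\tau_t}=t^{o(1)}$.

If $q$ tracks a point of $E$, then (11) shows that $Y^*$ is the limit of $\hat Y(t)$ along the rounds at which $\hat X_1$ changes sign. So this event, and $Y^*$ on it, depend only on the tail of $Z$. We claim that the law of $Y^*$ on this event is singular.

Suppose it is not. Then there is a compact set $\mathcal G\subset\mathcal C$ on which this law has positive mass and bounded density, $\beta_0\ne0$, and (13) holds with a uniform constant. Let $\Omega^*$ be the event that $q$ tracks a point of $E$ and $Y^*\in\mathcal G$. Choose $R$ such that $w_{k+1}\le Rk$ on $\mathcal G$ for all $k\ge1$.

Fix $\epsilon>0$ with $e^{\tau_t}\ge(\log t)^{1+2\epsilon}$ for large $t$. Put $s=e^{\tau_t}$ and $k=\lfloor(\log t)^{1+\epsilon}\rfloor=o(s)$. Call $Y\in\mathcal G$ *consistent* if
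$$\|\hat Y(t')-\Psi_{\hat X_1(t')}(Y)\|\le k^{-4}\quad\text{whenever }\sqrt s\le e^{\tau_{t'}}\le s.$$
Let $\hat\omega_t$ be the word $\omega_k$ of some consistent point, or an arbitrary word if there is none. It is a function of play up to round $t$.

On $\Omega^*$, the tracking errors and the increments of $e^{\tau_{t'}}$ in this range are eventually smaller than any fixed power of $1/s$. So $Y^*$ is eventually consistent, and by Step 1 the values $\hat X_1(t')$ are $k^{-4}$-dense in $[0,Rk]$. Every consistent $Y$ then satisfies $\|\Psi_w(Y)-\Psi_w(Y^*)\|=O(k^{-4})$ on $[0,Rk]$.

The zeros of $\beta_0$ are uniformly separated and are crossed at unit speed. So the times $w_j$, the amplitudes and the phases $\phi_j$ of the two points also differ by $O(k^{-4})$. By (13), their words agree for large $k$. Hence
$$\mathbb P(\Omega^*,\ \omega_k(Y^*)=\hat\omega_t)\to\mathbb P(\Omega^*)>0.$$

*Step 4: the histogram cannot store the word.* Given $Z(t)$, the past and the future are independent, and $Z(t)$ takes at most $t^{13}$ values. By (12) and the bounded density,
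$$\mathbb P(\Omega^*,\ \omega_k(Y^*)=\hat\omega_t)\le\sum_z\max_\omega\mathbb P(Z(t)=z,\ \Omega^*,\ \omega_k(Y^*)=\omega)=O(t^{13}3^{-k})\to0.$$
This contradiction proves the claim. So the law of $Y^*$ is carried by a null set $\mathcal N$.

For each starting round $T$, the points of $E$ whose $Y^*$ lies in $\mathcal N$ form a null set. This follows from (11), the invariance of measure under $\Psi$, and Fubini's theorem. Removing these countably many null sets from $E$ leaves the required set. ∎

## IV. Conclusions

The tags in strongly convergent FP can be removed, but the schedule must change. Polynomial schedules then stop away from equilibrium. A suitable logarithmic schedule inherits the almost-everywhere behavior of the best-response dynamics in every finite game, including games where the tagged algorithm fails. The cost is speed, since $t$ rounds cover only $O(\log\log t)$ units of best-response time.

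Theorem 3 shows that tracking of typical paths cannot in general be made faster in order. We do not know whether the weaker equivalence in Corollary 1(a) holds for all vanishing schedules.

## V. Appendix

### A. Intermediate Results

**Lemma 2.** *There is $\nu>0$ with the following property. For each $\delta\in(0,1]$ there is a Borel set of measure at most $C\delta^\nu$, outside which every point of $\Delta$ has a solution with $\psi\ge\delta$ on $[0,1)$. Moreover, $\Delta^*$ has full measure.*

*Proof:* We first find, for each $a\in A$, a nonzero homogeneous polynomial $R_a$ with
$$|R_a(x-a)|\le|F(x)|+|\nabla F(x)\cdot(a-x)|\qquad(x\in\Delta).\tag{14}$$
Write $F(a+\lambda w)=\lambda^kP(\lambda,w)$ with $\lambda\nmid P$. The polynomial $F$ is square-free, and $w\mapsto\lambda w$ defines an automorphism of $\mathbb R[w,\lambda,\lambda^{-1}]$. So $P$ is square-free. By Gauss's lemma, $P$ and $\partial_\lambda P$ are coprime in $\mathbb R(w)[\lambda]$. Hence the ideal they generate in $\mathbb R[w,\lambda]$ contains a nonzero polynomial in $w$ alone.

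Both generators are homogeneous for the grading $\deg w=1$, $\deg\lambda=-1$. So the ideal contains a nonzero homogeneous component $R_a$ of this polynomial. Setting $\lambda=1$ and rescaling $R_a$ gives (14).

Let $d\ge1$ bound the degrees of the $R_a$, and set
$$E_a=\{x\in\Delta:|R_a(x-a)|\le e^d\delta\}.$$
For a fixed nonzero polynomial $R$ of degree at most $d$, the set $\{|R|\le\varepsilon\}$ has measure $O(\varepsilon^{1/d})$ in a convex body [15]. Thus $|E_a|\le C\delta^\nu$ with $\nu=1/d$. By homogeneity, $E_a$ is star-shaped about $a$.

Let $G_a$ be the set of $x\in E_a$ with $F(x)=0$ and $\nabla F(x)\cdot(a-x)\ne0$. Each ray from $a$ contains at most $\deg F$ such points. In polar coordinates about $a$, the set
$$G_a^h=\{a+e^{-u}(x-a):x\in G_a,\ 0\le u\le h\}$$
therefore has measure at most $hD(\deg F)|E_a|$.

Suppose that a regular solution reaches $G_a$ before time $1$ and leaves it with $b=a$. Then, for all small $h$, it spends time at least $h$ in $G_a^h$ before time $1$. By Fatou's lemma and (3), the initial points of such solutions lie in a Borel set of measure at most
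$$\liminf_{h\to0}\frac1h\int_0^1e^{Du}|G_a^h|\,du\le C|E_a|.$$
Discard these points for every $a$. Also discard the sets $E_a$, the boundary of $\Delta$ and the zero set of $F$.

From any remaining point, the maximal regular solution consists of segments on which $b$ is constant, separated by isolated zeros of $F$. By Lemma 1(a), a segment with $b=a$ that begins before time $1$ begins outside $E_a$. Along it, $x-a$ is scaled by a factor of at least $e^{-1}$ up to time $1$. So (14) and Lemma 1(a) give $\psi\ge\delta$ at all times before $1$ at which the solution is defined.

Lemma 1 extends the solution by $c\delta$ beyond each such time, so it is regular past time $1$. This proves the first claim. Letting $\delta\to0$ shows that $O_1$ has full measure. By (3) and induction, so does every $O_j$. ∎

**Lemma 3.** *If $\kappa$ is small enough and $\rho_t\le\kappa/\log t$ for large $t$, then (6) holds for all large $T$.*

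*Proof:* We use an energy argument in the manner of Nash [16]. Identify the integer count vectors at each round with $\mathbb Z^D$. Let $P_t(z,z')$ be the transition kernel of $Z$ on vectors with positive counts.

*Column sums.* Fix $z'$ and put $\chi(a)=b((z'-a)/t)$ for $a\in A$. Call player $i$ *pivotal* if changing $a_i$ alone can change $\chi$. Call $z'$ *bad* if $\chi_i$ is nonconstant for some pivotal $i$. We have
$$\sum_zP_t(z,z')\le\sum_{a\in A}\prod_i\Big(\rho_t\mathbf 1\{a_i=\chi_i(a)\}+(1-\rho_t)\frac{z_i'(a_i)-1}t\Big).$$
Expand the product according to the set $I$ of players who contribute the first term.

For fixed $a_{-I}$, consider the equations $a_i=\chi_i(a)$, $i\in I$. They have exactly one solution if $I$ has at most one member, because $\chi_i$ does not depend on $a_i$. They also have exactly one solution if $z'$ is not bad: the pivotal coordinates are determined first, and they determine the others. Since $\sum_{a_i}(z_i'(a_i)-1)=t+1-m_i$, we obtain
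$$\sum_zP_t(z,z')\le e^{-D(1-\rho_t)/t}+C\rho_t^2\,\mathbf 1\{z'\text{ is bad}\}.\tag{15}$$

*Bad states are thin.* Let $B$ be the set of predecessors of bad states. Let $V_i$ be the set of differences of two distinct actions of player $i$, and let $V=\bigcup_iV_i$. Put
$$\mathcal E(f)=\tfrac12\sum_{z\in\mathbb Z^D}\sum_{v\in V}(f(z+v)-f(z))^2.$$
We claim that, for $f\in\ell^2(\mathbb Z^D)$,
$$\sum_{z\in B}f(z)^2\le C\log t\,\big(\mathcal E(f)+t^{-3/2}\|f\|_2^2\big).\tag{16}$$

Let $S_{j,v}=\{z:b_j(z/t)\ne b_j((z+v)/t)\}$. This set is invariant under translation by $V_j$. It has at most $m_j-1$ points on each line $z+\mathbb Zv$, because payoffs are affine along that line. By the definition of bad states, $B$ is covered by boundedly many sets of the form
$$(S_{j,v}+z_1)\cap(S_{i,v'}+z_2),\qquad v\in V_i,\quad v'\notin V_i.$$

Consider the symmetric random walk $z+\sum_{v\in V}\Pi_v(s)v$, where the $\Pi_v$ are independent Poisson processes of rate one. Each atom of $\Pi_v(s)$ has mass at most $C(1+s)^{-1/2}$. Membership in the second set above does not depend on $\Pi_v$. Integrating first over $\Pi_v$ and then over $\Pi_{v'}$ shows that the walk lies in $B$ at time $s$ with probability at most $C/(1+s)$, uniformly in $z$.

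Let $L$ be its generator and $\mathcal R=(t^{-3/2}-L)^{-1}$. The symmetric nonnegative kernel $\mathbf 1_B\mathcal R\mathbf 1_B$ has row sums at most
$$C\int_0^\infty \frac{e^{-st^{-3/2}}}{1+s}\,ds\le C\log t.$$
Schur's test gives $\|\mathbf 1_B\mathcal R^{1/2}\|^2\le C\log t$. Applying this to $\mathcal R^{-1/2}f$ proves (16).

*Energy estimate.* Let $p_t(z)$ be the $\mathbb Q$-probability that $Z(t)=z$ and that all frequencies are at least $\eta_s$ at every round $s\in[T,t]$. Then $p_{t+1}\le p_tP_t$. For fixed $z'$, put $\mu_z=P_t(z,z')$ and use the identity
$$\Big(\sum_z\mu_zp_t(z)\Big)^2=\Big(\sum_z\mu_z\Big)\sum_z\mu_zp_t(z)^2-\frac12\sum_{z,\tilde z}\mu_z\mu_{\tilde z}\big(p_t(z)-p_t(\tilde z)\big)^2 .$$
Suppose that $z$ or $z+v$ lies in the support of $p_t$, where $v\in V$. For large $t$, these two states have a common successor, which each reaches with probability at least $(\eta_t/4)^n$. Summing over $z'$ and using (15) gives
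$$\|p_{t+1}\|_2^2\le e^{-D(1-\rho_t)/t}\|p_t\|_2^2+C\rho_t^2\sum_{z\in B}p_t(z)^2-\frac{16^{-n}}{\log t}\,\mathcal E(p_t).$$

Now apply (16). Since $\rho_t^2\log t\le\kappa^2/\log t$, the last term absorbs the new energy term if $\kappa$ is small. Thus $M_t=t^D\|p_t\|_2^2$ satisfies
$$M_{t+1}\le M_t\exp\big(D(\tau_{t+1}-\tau_t)+Ct^{-3/2}\big),\qquad M_T\le M.$$
On the event defining $p_t$, which contains $\Omega_T$, the variable $\hat q(t)$ has a subprobability density with squared $L^2$ norm $M_t$. The Cauchy–Schwarz inequality gives (6). ∎

**Lemma 4.** *If $\kappa<1/(2n)$ and $\rho_t\le\kappa/\log t$ for large $t$, then $\mathbb P(\Omega_T)\to1$ and $\mathbb P_T(\Omega_T)\to1$.*

*Proof:* Since $e^{\tau_t}=O((\log t)^\kappa)$, the quantity $\zeta_T=\sup_{t\ge T}\eta_te^{\tau_t}$ tends to zero. Fix an action, and let $z_t$ be its count. It increases with conditional probability at least $(1-\rho_t)z_t/t$. For $t\ge S$, put
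$$\pi_t=\prod_{s=S}^{t-1}\Big(1-\frac{1-\rho_s}s\Big)\le\frac{S\,e^{\tau_t+1}}t.$$
We have $\mathbb P(z_t=1)\le\pi_t\to0$, so the count a.s. reaches $2$.

On $\{z_S\ge2\}$, the identity $\frac1{z-1}-\frac1z=\frac1{z(z-1)}$ shows that $1/((z_t-1)\pi_t)$ is a positive supermartingale. Its initial value is at most $2/z_S$. For $T\ge S$, the maximal inequality gives
$$\mathbb P\big(z_t<t\eta_t\text{ for some }t\ge T\ \big|\ Z(S)\big)\le2e\,\zeta_T\,S/z_S .$$
Letting $T\to\infty$ and then $S\to\infty$ proves the first claim. For the second, take $S=T$ and note that $\mathbb P_T(z_T/T\ge\sqrt{\zeta_T})\to1$. ∎

## References

[1] B. Swenson, S. Kar, and J. Xavier, "Strong convergence to mixed equilibria in fictitious play," in *Proc. Conference on Information Sciences and Systems*, 2014.

[2] B. Swenson, S. Kar, and J. Xavier, "From weak learning to strong learning in fictitious play type algorithms," arXiv:1504.04920, 2015.

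[3] B. Swenson, S. Kar, J. Xavier, and D. S. Leslie, "Robustness properties in fictitious-play-type algorithms," *SIAM J. Control Optim.*, vol. 55, 2017.

[4] D. S. Leslie and E. J. Collins, "Generalised weakened fictitious play," *Games Econ. Behav.*, vol. 56, pp. 285–298, 2006.

[5] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, pp. 328–348, 2005.

[6] M. Faure and G. Roth, "Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor," *Math. Oper. Res.*, vol. 35, 2010.

[7] M. Benaïm, "A dynamical system approach to stochastic approximations," *SIAM J. Control Optim.*, vol. 34, pp. 437–472, 1996.

[8] M. Benaïm and M. W. Hirsch, "Dynamics of Morse–Smale urn processes," *Ergodic Theory Dynam. Systems*, vol. 15, pp. 1005–1030, 1995.

[9] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," *SIAM J. Control Optim.*, vol. 56, 2018.

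[10] C. Harris, "On the rate of convergence of continuous-time fictitious play," *Games Econ. Behav.*, vol. 22, pp. 238–259, 1998.

[11] U. Berger, "Fictitious play in 2×n games," *J. Econ. Theory*, vol. 120, pp. 139–154, 2005.

[12] U. Berger, "Two more classes of games with the continuous-time fictitious play property," *Games Econ. Behav.*, vol. 60, 2007.

[13] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games Econ. Behav.*, vol. 5, pp. 368–386, 1993.

[14] T. M. Elgindi, K. Liss, and J. C. Mattingly, "Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$," preprint, 2023.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

[16] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, pp. 931–954, 1958.
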